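\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathbb X}
\newcommand{\one}{\mathbf 1}
\newcommand{\eb}{\bm\beta}
\newcommand{\eU}{\bm\Upsilon}
\newcommand{\ve}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\fb}{\mathfrak b}

\begin{document}
\title{Critical dimension of the asymmetric $L_q$-norm estimator\\ and of the adaptive group LASSO built on it}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adaptive group LASSO with an asymmetric $L_q$ loss takes its weights from the unpenalized estimator. We determine how many explanatory variables this construction allows when the deterministic design is only assumed bounded and well conditioned. For $O(n^c)$ coefficients and every $q\ge1$, we bound the error of the unpenalized estimator, and we show that the exponent of the bound is exact whenever an explicit bias constant is non-zero. The estimator is then consistent for all such designs if and only if $c<4/(6-\min(q,2))$. In particular, quantile regression keeps its usual Euclidean rate, up to a factor $n^{o(1)}$, until $n^{3/4}$ variables, and can be inconsistent from $n^{4/5}$ variables on. We deduce the exact range of tuning exponents which give the oracle properties. From the critical dimension on, no tuning gives them, even a data-driven one.
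\end{abstract}

\section{Introduction}
The adaptive LASSO \cite{Zou} and its grouped version \cite{WL} select variables in two stages. A pilot estimator is computed first, and each group is then penalized more heavily the smaller it looks. For asymmetric errors, the method was developed with the expectile loss in \cite{Ciu} and with the asymmetric $L_q$ loss in \cite{Hu}. Alcaraz and Ciuperca \cite{AC} consider grouped variables and an unpenalized pilot. They ask only that the design have bounded entries and a well conditioned Gram matrix, and they state the oracle properties for $O(n^c)$ coefficients, for all $c\le1$ and $q>1$. We ask up to which $c$ such a pilot is usable under these two design assumptions, and whether the answer depends on $q$.

Let us recall what is known about unpenalized estimators with $r$ coefficients and maximal leverage $h$, here $h=O(r/n)$. Huber \cite{Hub} identified a bias of order $r/n$ by formal expansions. Yohai and Maronna \cite{YM} obtain the Euclidean rate $(r/n)^{1/2}$ when $rh\to0$, that is for $c<1/2$. The corresponding result for quantile regression in \cite{BCCF} has the same range. For smooth scores, Mammen \cite{Mam} gives a stochastic expansion when $hn^{1/3}(\log n)^{2/3}\to0$, that is for $c<2/3$. Dimensions close to $n$ are reached in \cite{Por,HS,HPTZ}, under additional conditions which control the design in every direction. For $r$ proportional to $n$, \cite{LBE} proves normality around the mean for smooth strongly convex losses, also under additional design conditions. To our knowledge, the threshold for consistency over all bounded well conditioned designs had not been determined, even for the median.

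We prove that this threshold is $c=4/(6-q)$ for $1\le q\le2$ and $c=1$ for $q\ge2$, as soon as Huber's bias constant is non-zero. Thus, for $q<2$, the estimator can be inconsistent although $r/n$ tends to zero polynomially fast. We also find the worst-case rate and the exact tuning range of the adaptive group LASSO. It follows that Lemma 4.1 and Theorem 4.5 of \cite{AC} cannot hold in their stated generality. Among these losses, only least squares gives the oracle properties at $c=1$ for all the designs and error laws considered here.

The proofs borrow three ideas. The upper bound perturbs the objective function by a random linear term, a device from differential privacy \cite{CMS}. It also uses an iterated covering argument of the kind found in \cite{BLM,JLLS}. The lower bound amplifies an incidental parameter bias \cite{NS}; for the quantile loss, second-order biases are studied in \cite{FGW,CW}.

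Section \ref{S2} presents the model. Section \ref{S3} studies the unpenalized estimator and Section \ref{S4} the adaptive group LASSO. The proofs are gathered in Section \ref{S5}.

\section{Model and notations}\label{S2}
The letters $C$ and $\kappa$ denote positive constants, independent of $n$, which may change from line to line. We write $a_n\asymp b_n$ if $\kappa\le a_n/b_n\le C$. Events hold \emph{with overwhelming probability} (w.o.p.) if their complements have probability $O(n^{-D})$ for every $D$, uniformly in the indices involved. For matrices, $\|\cdot\|$ is the operator norm and $\succeq$ the positive semidefinite order.

The model has $p$ groups of variables, of sizes $d_1,\dots,d_p$, and $r=\sum_jd_j$ coefficients:
\[
Y_i=\sum_{j=1}^p\mathbf X_{ij}^\top\eb^0_j+\ve_i=\X_i^\top\eb^0+\ve_i,\qquad i=1,\dots,n .
\]
Put $\eU_n\equiv n^{-1}\sum_i\X_i\X_i^\top$ and $\cA\equiv\{j:\eb_j^0\ne\bm0\}$. For fixed $\tau\in(0,1)$ and $q\ge1$, the loss is
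\[
\rho(x)\equiv|\tau-\one_{x<0}|\,|x|^q ,
\]
and $\psi$ is its right derivative. The values $q=1$ and $q=2$ give the quantile and expectile losses. We consider the following assumptions.
\begin{description}
\item[(A1)] The $\ve_i$ are i.i.d., with a density $f$ which is positive and continuously differentiable near $0$. The variable $\psi(\ve)$ has mean zero and moments of all orders.
\item[(A2)] The design is deterministic and $\max_i\|\X_i\|_\infty\le C$.
\item[(A3)] The eigenvalues of $\eU_n$ are bounded away from $0$ and $\infty$.
\item[(A4)] $r=O(n^c)$, with $c\in(0,1]$.
\end{description}
For $q=1$, (A1) puts no restriction on the tails. For $q>1$, it implies assumption (A1q) of \cite{AC}, so our counterexamples lie within the setting of that paper. Assumptions (A2) and (A3) are those of \cite{AC}. We denote by $\mathcal D_c$ the class of design sequences satisfying (A2)--(A4).

Define $m(t)\equiv\E\psi(\ve-t)$, $\mu(t)\equiv-m'(t)$ and $V(t)\equiv\E\psi^2(\ve-t)$. Fix $\delta\in(0,1/4)$ such that $f$ is positive and $C^1$ on $[-4\delta,4\delta]$. We can write
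\begin{equation}\label{split}
f=f_1+f_2,\qquad f_1\ge0\text{ of class $C^1$ with compact support},\qquad f_2\ge0\text{ null on }[-3\delta,3\delta].
\end{equation}
The contribution of $f_1$ to $\mu(t)$ is $\int f_1(x+t)\,d\psi(x)$, and $\psi$ is smooth away from $0$. Hence $\mu$ and $V$ are positive and $C^1$ on $[-2\delta,2\delta]$. With $\mu_0\equiv\mu(0)$ and $V_0\equiv V(0)$, the \emph{bias constant} is
\begin{equation}\label{bias}
\fb\equiv\frac12\Big(\frac V\mu\Big)'(0)=\frac{V'(0)}{2\mu_0}+\frac{m''(0)V_0}{2\mu_0^2}.
\end{equation}
Finally, let
\[
\bar q\equiv\min(q,2),\qquad c_q\equiv\frac4{6-\bar q},\qquad
\nu\equiv\min\Big\{\frac12,\ 1-c,\ \frac{4-(6-\bar q)c}{2\bar q}\Big\}.
\]
The three terms give the minimum for $c\le1/2$, for $1/2\le c\le2/3$ and for $c\ge2/3$, respectively. Note that $\nu>0$ if and only if $c<c_q$.

\section{The unpenalized $L_q$-estimator}\label{S3}
In this section we study an arbitrary minimizer $\widetilde\eb_n$ of $\sum_i\rho(Y_i-\X_i^\top\eb)$.

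\subsection{Convergence rate for every design}\label{S31}
The first theorem holds whatever the value of $\fb$.

\begin{theorem}\label{T1}
Assume (A1)--(A4) with $c<1$, and let $\epsilon>0$. For every deterministic unit vector $u\in\R^r$, we have w.o.p. $|u^\top(\widetilde\eb_n-\eb^0)|\le n^{-\nu+\epsilon}$. Moreover, w.o.p.,
\[
\|\widetilde\eb_n-\eb^0\|_\infty\le n^{-\nu+\epsilon},\qquad
\|\widetilde\eb_n-\eb^0\|_2\le n^\epsilon\big\{(r/n)^{1/2}+n^{-\nu}\big\}.
\]
\end{theorem}

\subsection{Optimality and critical dimension}\label{S32}
For $c\le1/2$ we have $\nu=1/2$, which cannot be improved even in fixed dimension. The next theorem deals with the other values of $c$.

\begin{theorem}\label{T2}
Assume (A1), $\fb\ne0$ and $c\in(1/2,1]$. There exist $\kappa_0>0$ and a design in $\mathcal D_c$, with ungrouped variables, an intercept, entries in $[-1,1]$ and $r\asymp n^c$, such that for every $\eb^0$,
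\[
\widetilde\beta_{n;1}-\beta_1^0=O_\PP(n^{-1/2}),\qquad
\PP\big[|\widetilde\beta_{n;2}-\beta^0_2|\ge\kappa_0n^{-\nu}\big]\to1 .
\]
Neither of these two coefficients is the intercept.
\end{theorem}

On the same design, least squares estimates $\beta_2^0$ at the rate $n^{-1/2}$ if the errors have finite variance. The two theorems immediately give the following.

\begin{corollary}\label{C1}
Assume (A1) and $\fb\ne0$.\\
(i) The estimator $\widetilde\eb_n$ is consistent for every design in $\mathcal D_c$ if and only if $c<c_q$. This holds for both norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$.\\
(ii) Let $q<2$. We have $\|\widetilde\eb_n-\eb^0\|_2=O_\PP(n^{(c-1)/2+\epsilon})$ for every $\epsilon>0$ and every design in $\mathcal D_c$ if and only if $c\le(4-q)/(6-2q)$.
\end{corollary}

The exponents have a simple interpretation. Because of the bias, the loss decreases by about $r^2/n$ when many fitted values are shifted by $r/n$. A design may tie this shift to a displacement $T$ of only $n/r$ fitted values, which costs $(n/r)\min(T^2,T^q)$ for $q\le2$. Balancing the two gives $\min(T^2,T^q)\asymp r^3/n^2$, and the corresponding error in the coefficients is $T/\sqrt r$. Theorem \ref{T1} shows that no design has a worse exponent.

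\begin{remark}\label{R1}\rm
For every $(q,\tau)\ne(2,1/2)$ there are laws satisfying (A1) with $\fb\ne0$. For $q=1$,
\[
\fb=\frac{1-2\tau}2-\frac{\tau(1-\tau)f'(0)}{2f(0)^2},
\]
which equals $(1-\tau)/2$ for shifted exponential errors. For any $q$, the uniform law on $\{\rho\le1\}$ gives $\fb=q^2\{(1-\tau)^{1/q}-\tau^{1/q}\}/(4q-2)$, which settles $\tau\ne1/2$. If $\tau=1/2$ and $q\notin\{1,2\}$, put masses proportional to $1$ and $a^{q-1}$ at $a>0$ and $-1$. Then $\E\psi(\ve)=0$ and
\[
\Big(\log\frac V\mu\Big)'(0)=(q-2)\frac{1-a}a-2(q-1)\frac{a^{q-2}-1}{a^{q-1}+1},
\]
which is non-zero for small $a$. It remains non-zero after spreading the atoms slightly, keeping $\E\psi(\ve)=0$, and mixing with a small amount of the uniform law on $[-1,1]$.
\end{remark}

\section{Adaptive group LASSO $L_q$-estimator}\label{S4}
We now consider the estimator $\widehat\eb_n$ of \cite{AC}, which minimizes
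\[
\mathcal Q_n(\eb)\equiv\frac1n\sum_{i=1}^n\rho(Y_i-\X_i^\top\eb)+\lambda_n\sum_{j=1}^p\widehat\omega_{n;j}\|\eb_j\|_2,\qquad
\widehat\omega_{n;j}\equiv\|\widetilde\eb_{n;j}\|_2^{-\gamma},
\]
with $\lambda_n,\gamma>0$. An infinite weight sets the group to zero. Let $\widehat\cA_n\equiv\{j:\widehat\eb_{n;j}\ne\bm0\}$. To isolate the effect of the irrelevant variables, we suppose:
\begin{description}
\item[(A5)] The group sizes are bounded. The set $\cA\ne\emptyset$ and the vector $\eb^0_\cA$ do not depend on $n$.
\end{description}
With $\eU_{n,\cA}$ the block of $\eU_n$ for the relevant groups, the \emph{oracle properties} are
\[
\PP[\widehat\cA_n=\cA]\to1,\qquad
(n\eU_{n,\cA})^{1/2}(\widehat\eb_n-\eb^0)_\cA\overset{\mathcal L}{\longrightarrow}\mathcal N(\bm0,V_0\mu_0^{-2}I).
\]

\begin{theorem}\label{T3}
Under (A1)--(A5), the oracle properties hold for $\lambda_n=n^{-\ell}$ whenever
\begin{equation}\label{window}
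\frac12<\ell<\frac12+\gamma\nu .
\end{equation}
\end{theorem}

The following theorem shows that this range is exact, endpoints included.

\begin{theorem}\label{T4}
Assume (A1), $\fb\ne0$ and $c\in(0,1]$. There exist a design in $\mathcal D_c$ and a vector $\eb^0$ satisfying (A5), with one non-zero coefficient, for which:\\
(i) the oracle properties fail for $\lambda_n=n^{-\ell}$ whenever $(\ell,\gamma)$ does not satisfy \eqref{window};\\
(ii) if $c\ge c_q$, they fail for every choice of $\lambda_n$ and $\gamma$, even when both depend on $n$ and on the data.
\end{theorem}

For $c<1/2$, the conditions of \cite{AC} read $1/2<\ell<(1-c)(1+\gamma)/2$. Under our assumptions, the range does not shrink before $c=1/2$. It then shrinks piecewise linearly and disappears at $c_q$.

\begin{remark}\rm
(i) The proof of Theorem \ref{T3} uses the pilot only through its sup-norm error. For least squares, the pilot is linear in the errors, and Rosenthal's inequality bounds this error w.o.p. by $n^{-1/2+\epsilon}$ for all $c\le1$. The range $1/2<\ell<(1+\gamma)/2$ is then valid up to $c=1$. By Remark \ref{R1} and Theorem \ref{T4}, no other pair $(q,\tau)$ works at $c=1$ for all error laws.\\
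(ii) We do not determine the optimal exponent in the other cases where $\fb=0$, such as symmetric errors with $\tau=1/2$.
\end{remark}

\section{Proofs}\label{S5}
Throughout, $n$ is large enough. Besides the inequalities of Chernoff, Bernstein and Rosenthal, we use the following results.
\begin{description}
\item[(R1)] \cite{Tro} If independent positive semidefinite $r\times r$ matrices have norms at most $B$ and their sum has mean $\succeq aI$, then the sum is $\succeq aI/2$ with probability at least $1-r\exp\{-a/(8B)\}$.
\item[(R2)] \cite{BBLM} Let $Z$ be a function of independent variables, and let $Z^{(i)}$ be its value when the $i$th variable is replaced by an independent copy. For $j\ge2$, $\|Z-\E Z\|_{L^j}\le C_j\|\{\sum_i(Z-Z^{(i)})^2\}^{1/2}\|_{L^j}$.
\item[(R3)] \cite{Pis} If $\zeta$ is a standard Gaussian vector and $F$ is $C^1$ and Lipschitz, then $\E|F(\zeta)-\E F(\zeta)|^j\le C_j\E\|\nabla F(\zeta)\|_2^j$ for $j\ge2$.
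\item[(R4)] (Dual Sudakov inequality, \cite{LT}.) For a norm $\|\cdot\|_*$ on $\R^r$, a Euclidean ball of radius $B$ is covered by at most $\exp\{C(B\,\E\|\zeta\|_*/a)^2\}$ sets of $\|\cdot\|_*$-diameter at most $a$.
\item[(R5)] (See \cite{Pit}.) The point probabilities of a sum of independent Bernoulli variables of total variance $s^2$ differ by at most $C/s^2$ from the normal density with the same mean and variance.
\item[(R6)] \cite{HP} In fixed dimension, suppose that convex random functions equal $-Z_n^\top u+\mu_0\|u\|_2^2/2+o_\PP(1)$ at each $u$, with $Z_n=O_\PP(1)$. Then their minimizers equal $Z_n/\mu_0+o_\PP(1)$.
\end{description}

\subsection{Proofs of Subsection \ref{S31}}
We construct a centred random vector which is concentrated in every direction and nearly solves the estimating equations. We then bound its distance to the estimator.

\subsubsection{An approximate solution}
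Let $z_i\equiv(n\eU_n)^{-1/2}\X_i$, so that $\sum_iz_iz_i^\top=I$. By (A2)--(A4), there is $h\asymp n^{c-1}$ with $\max_i\|z_i\|_2^2\le h$. In particular, $r\le nh$. The vector $\widetilde b\equiv(n\eU_n)^{1/2}(\widetilde\eb_n-\eb^0)$ minimizes $\sum_i\rho(\ve_i-z_i^\top b)$. Fix $\epsilon'\in(0,(1-c)/10)$ and set
\[
L\equiv n^{\epsilon'},\qquad \eta\equiv L^2h,\qquad \sigma\equiv L^2h^{1/2},\qquad \cE\equiv L^7nh^2 .
\]
Then $\eta\to0$, $\sigma\to0$ and $\cE\le n$.

Take a convex $C^2$ function $\varrho$, equal to $\rho$ outside $(-1,1)$, with $\varrho''>0$ on $(-1,1)$. It suffices to choose $\varrho''$ there with the required boundary values and with the mass and barycentre of the measure $d\psi$. Put $\rho_\eta(x)\equiv\eta^q\varrho(x/\eta)$ and $\psi_\eta\equiv\rho_\eta'$. Then
\begin{equation}\label{smooth}
|\rho_\eta(x)-\rho(x)|\le C\eta\one_{|x|<\eta},\qquad|\psi_\eta(x)-\psi(x)|\le C\one_{|x|<\eta}.
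\end{equation}
Let $\phi\equiv L\chi(\psi_\eta/L)$, where $\chi:\R\to[-1,1]$ is $C^1$, nondecreasing, equal to the identity on $[-1/2,1/2]$, and has a compactly supported derivative. Thus $|\phi|\le L$, and $\phi=\psi_\eta$ if $q=1$. By (A1) and \eqref{smooth},
\begin{equation}\label{mean}
\E\phi(\ve-t)=-\mu_0t+O(t^2+\eta),\qquad|t|\le2\delta .
\end{equation}
Let $w$ be a $C^1$ function with $1/n\le w'\le1$, such that $w(t)=t/n$ for $|t|\le\delta/2$ and $w'(t)=1$ for $|t|\ge\delta$. Define
\begin{align*}
G_\ve(b)&\equiv\sum_iz_i\{w(z_i^\top b)-\phi(\ve_i-z_i^\top b)\},\\
H_\ve(b)&\equiv\nabla G_\ve(b)=\sum_iz_iz_i^\top\{w'(z_i^\top b)+\phi'(\ve_i-z_i^\top b)\}.
\end{align*}
We have $n^{-1}I\preceq H_\ve\preceq B_nI$ for a deterministic $B_n$, so $G_\ve$ is a $C^1$ diffeomorphism of $\R^r$.

Let $\zeta\sim\mathcal N(0,I_r)$ be independent of the errors. The map $g\mapsto\E G_\ve^{-1}(g+\sigma\zeta)$ has a symmetric Jacobian $\succeq B_n^{-1}I$. It is the gradient of a strongly convex function, hence onto. We can therefore fix a deterministic $g$ such that
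\[
b^*\equiv G_\ve^{-1}(g+\sigma\zeta)\qquad\text{satisfies}\qquad\E b^*=0 .
\]
Write $t_i^*\equiv z_i^\top b^*$, $e_i\equiv\ve_i-t_i^*$, $H^*\equiv H_\ve(b^*)$ and $\ve_{-i}\equiv(\ve_l)_{l\ne i}$.

\begin{lemma}\label{L1}
Let $\xi_i\in\{0,1\}$ be a function of $(b^*,\ve_i)$ and let $\pi\in(0,1/2]$ be deterministic. Suppose that w.o.p. $\PP[\xi_i=1\mid b^*,\ve_{-i}]\ge2\pi$ for all $i$. Then, on an extended probability space, there are i.i.d. Bernoulli$(\pi)$ variables $\xi_i'$, independent of $b^*$, such that w.o.p. $\xi'_i\le\xi_i$ for all $i$.
\end{lemma}
\begin{proof}
Put $p_i\equiv\PP[\xi_i=1\mid b^*,\ve_1,\dots,\ve_{i-1}]$. By the tower property and Markov's inequality, $\PP[p_i<\pi]$ is at most twice the probability that the hypothesis fails at $i$. Take i.i.d. uniform variables $U_i$, independent of everything else. Set $\xi_i'=\xi_i\one_{U_i\le\pi/p_i}$ if $p_i\ge\pi$, and $\xi_i'=\one_{U_i\le\pi}$ otherwise. Given $b^*$ and $(\ve_l,U_l)_{l<i}$, the variable $\xi_i'$ is Bernoulli$(\pi)$.
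\end{proof}

\begin{lemma}\label{L2}
We have $H^*\succeq\kappa I$ w.o.p. Consequently, $\E\|(H^*)^{-1}\|^j\le C_j$ for every $j$.
\end{lemma}
\begin{proof}
The second claim follows from the first because $\|(H^*)^{-1}\|\le n$.

\emph{Case $q>1$.} If $\ve_i\in[2\delta,3\delta]$, then $w'(t)+\phi'(\ve_i-t)\ge\kappa$ for all $t$. Hence $H^*\succeq\kappa\sum_i\one_{\ve_i\in[2\delta,3\delta]}z_iz_i^\top$, and (R1) applies.

\emph{Case $q=1$.} Given $\ve$, the density of $b^*$ is
\[
(2\pi\sigma^2)^{-r/2}\exp\{-\|G_\ve(b)-g\|_2^2/(2\sigma^2)\}\det H_\ve(b).
\]
The quantities
\[
a_i\equiv\sigma\zeta+z_i\phi(e_i),\qquad H_{-i}\equiv H^*-\phi'(e_i)z_iz_i^\top\succeq n^{-1}I,\qquad h_i\equiv z_i^\top H_{-i}^{-1}z_i
\]
are functions of $(b^*,\ve_{-i})$. By the formula for the determinant of a rank one update, the density of $e_i$ given $(b^*,\ve_{-i})$ is proportional to
\[
f(x+t_i^*)\,\{1+h_i\phi'(x)\}\exp\Big\{\frac{a_i^\top z_i\,\phi(x)}{\sigma^2}-\frac{\|z_i\|_2^2\,\phi(x)^2}{2\sigma^2}\Big\}.
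\]
Here $|\phi|\le1$, and w.o.p. $|a_i^\top z_i|\le\sigma Lh^{1/2}+h\le\sigma^2$. The exponential factor then lies between two positive constants. Moreover, $\phi'$ is supported in $[-\eta,\eta]$ and has integral one. So w.o.p., for every $i$ with $|t_i^*|\le\delta$ and every interval $\mathcal I\subset[-\delta,\delta]$,
\begin{equation}\label{cond}
\PP[e_i\in\mathcal I\mid b^*,\ve_{-i}]\ge\frac\kappa{1+h_i}\int_{\mathcal I}\{1+h_i\phi'(x)\}\,dx .
\end{equation}
On $\mathcal I=[-\eta/2,\eta/2]$ we have $\phi'\ge\kappa/\eta\ge1$, so the right-hand side is at least $\kappa\eta$, whatever the value of $h_i$. Apply Lemma \ref{L1}, with success probability of order $\eta$, to the indicators of $\{|t_i^*|>\delta\text{ or }|e_i|\le\eta/2\}$. We get, w.o.p.,
\[
H^*\succeq\sum_{|t_i^*|>\delta}z_iz_i^\top+\frac\kappa\eta\sum_{|t_i^*|\le\delta}\xi_i'z_iz_i^\top .
\]
Given $b^*$, these summands are independent, their norms are at most $Ch/\eta=CL^{-2}$, and their total mean is $\succeq\kappa I$. We conclude by (R1).
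\end{proof}

\begin{lemma}\label{L3}
(i) For every deterministic $u\in\R^r$ and every $j\ge2$, $\|u^\top b^*\|_{L^j}\le C_jL\|u\|_2$. In particular, w.o.p. $\max_i|t_i^*|\le L^2h^{1/2}\le\delta/2$.\\
(ii) W.o.p., there is $\theta\in\R^n$ with $\|\theta\|_\infty\le CL^3h$ and $\sum_iz_i\psi_\eta(e_i)=\sum_iz_i\theta_i$.
\end{lemma}
\begin{proof}
(i) Let $K_\ve(\zeta)\equiv(H^*)^{-1}$, regarded as a function of $(\ve,\zeta)$. Let $b^{(i)}$ be the value of $b^*$ when $\ve_i$ is replaced by an independent copy. Only one term of $G_\ve$ changes, so $G_\ve(b^{(i)})=g+\sigma\zeta+sz_i$ for some random $s\in[-2L,2L]$. Differentiating $G_\ve^{-1}$ in the direction $z_i$ gives
\begin{equation}\label{infl}
|u^\top(b^{(i)}-b^*)|\le\int_{-2L}^{2L}|z_i^\top K_\ve(\zeta+sz_i/\sigma)u|\,ds .
\end{equation}
The shifts $sz_i/\sigma$ have norm at most one. For $F\ge0$ and $\|y\|_2\le1$, a change of measure and the Cauchy--Schwarz inequality give
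\begin{equation}\label{shift}
\E F(\zeta+y)\le2\{\E F(\zeta)^2\}^{1/2}.
\end{equation}
Put $Z\equiv\E[u^\top b^*\mid\ve]$. By \eqref{infl}, \eqref{shift} and $\sum_iz_iz_i^\top=I$,
\[
\sum_i(Z-Z^{(i)})^2\le64L^2\sum_i\E\big[(z_i^\top K_\ve(\zeta)u)^2\mid\ve\big]=64L^2\,\E\big[\|K_\ve(\zeta)u\|_2^2\mid\ve\big].
\]
Since $\E Z=0$, (R2) and Lemma \ref{L2} give $\|Z\|_{L^j}\le C_jL\|u\|_2$. The gradient of $u^\top b^*$ in $\zeta$ is $\sigma K_\ve(\zeta)u$. So (R3), applied given $\ve$, and Lemma \ref{L2} give $\|u^\top b^*-Z\|_{L^j}\le C_j\sigma\|u\|_2$. This proves (i).

(ii) Put $t_i'\equiv z_i^\top b^{(i)}$. By \eqref{infl} with $u=z_i$, \eqref{shift} and Lemma \ref{L2}, we have $\|t_i'-t_i^*\|_{L^j}\le C_jLh$. Hence w.o.p. $|t_i'-t_i^*|\le\eta$, and then
\[
\phi(\ve_i-t_i'-\eta)\le\phi(e_i)\le\phi(\ve_i-t_i'+\eta).
\]
The variable $t_i'$ is independent of $\ve_i$ and has the law of $t_i^*$. It is centred, its variance is at most $C\eta$, and w.o.p. $|t_i'|\le\delta$. Relation \eqref{mean} therefore gives $|\E\phi(e_i)|\le C\eta$. Also, $|\E w(t_i^*)|\le C/n\le C\eta$.

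Since $g=\E G_\ve(b^*)$ and $\zeta=\sum_iz_iz_i^\top\zeta$, the equation $G_\ve(b^*)=g+\sigma\zeta$ reads $\sum_iz_i\phi(e_i)=\sum_iz_i\theta_i$, with
\[
\theta_i\equiv w(t_i^*)-\E w(t_i^*)+\E\phi(e_i)-\sigma z_i^\top\zeta .
\]
W.o.p., for all $i$, we have $|w(t_i^*)|\le1/n$, $|\sigma z_i^\top\zeta|\le L^3h$ and $\phi(e_i)=\psi_\eta(e_i)$.
\end{proof}

\subsubsection{Growth of the loss around the approximate solution}
Let $\mathcal X\equiv\{(z_i^\top b)_{i\le n}:b\in\R^r\}$, which is isometric to $\R^r$. Put
\[
\Phi(x)\equiv\min(x^2,|x|^{\bar q}),\qquad\mathcal K\equiv\Big\{v\in\mathcal X:\sum_i\Phi(v_i)=\cE\Big\}.
\]
We have $2\Phi(x)\le\Phi(2x)\le4\Phi(x)$, and $\Phi(x)/x^2$ is nonincreasing in $|x|$. Every $v\in\mathcal X$ satisfies $\|v\|_\infty\le h^{1/2}\|v\|_2$. The monotonicity of $\Phi(x)/x^2$ then gives
\begin{equation}\label{spike}
\Phi(\|v\|_\infty)\le\Phi(h^{1/2}\|v\|_2)\le h\sum_i\Phi(v_i).
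\end{equation}

\begin{lemma}\label{L4}
For each $a>0$, the set $\mathcal K$ can be partitioned into at most $\exp\{C\cE h\log n/\Phi(a)\}$ cells of $\|\cdot\|_\infty$-diameter at most $a$.
\end{lemma}
\begin{proof}
If $v,v'\in\mathcal K$ and $\|v-v'\|_\infty\le2a$, then
\[
\|v-v'\|_2^2\le\frac{4a^2}{\Phi(2a)}\sum_i\Phi(v_i-v_i')\le\frac{C\cE a^2}{\Phi(a)} .
\]
We also have $\E\max_i|z_i^\top\zeta|\le C(h\log n)^{1/2}$. By (R4), a cell of diameter at most $2a$ splits into at most $\exp\{C\cE h\log n/\Phi(a)\}$ cells of diameter at most $a$. Start from the bounded set $\mathcal K$ and iterate, using $\sum_{j\ge0}1/\Phi(2^ja)\le2/\Phi(a)$.
\end{proof}

\begin{lemma}\label{L5}
Let $R_i(x)\equiv\rho_\eta(e_i-x)-\rho_\eta(e_i)+\psi_\eta(e_i)x\ge0$. W.o.p.,
\[
\inf_{v\in\mathcal K}\sum_iR_i(v_i)\ge\kappa\,\cE/\log n .
\]
\end{lemma}
\begin{proof}
Call \emph{levels} the numbers $a=2^j\eta$, $j\ge0$, with $\Phi(a)\le h\cE$. There are $O(\log n)$ of them. Fix a level and a sign. We first find a random set $S$, containing each index independently with the same probability $\pi\ge\kappa\eta$, such that w.o.p.
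\begin{equation}\label{gain}
R_i(x)\ge\kappa\,\Phi(a)/\pi\qquad\text{for all }i\in S\text{ and }\pm x\ge3a .
\end{equation}

For $q>1$, take $S=\{i:\ve_i\in[2\delta,3\delta]\}$, so that $\pi$ is constant. W.o.p. $e_i\in[3\delta/2,7\delta/2]$ for $i\in S$. Then $R_i(x)\ge\kappa x^2$ for $|x|\le\delta/2$. Convexity and the growth of $\rho$ at infinity extend this to $R_i(x)\ge\kappa\Phi(x)$ for all $x$.

For $q=1$, Lemma \ref{L2} gives w.o.p. $H_{-i}\succeq(\kappa-Ch/\eta)I$, hence $h_i\le1$. By \eqref{cond} and Lemma \ref{L3}(i), Lemma \ref{L1} applies to the indicators of $\{0\le\pm e_i\le\min(a,\delta)\}$, with $\pi\asymp\min(a,\delta)$. Take $S=\{i:\xi_i'=1\}$. For the sign $+$, $i\in S$ and $x\ge3a$, we have w.o.p.
\[
R_i(x)\ge\int_{2a}^{3a}\{\psi_\eta(e_i)-\psi_\eta(e_i-s)\}\,ds\ge a\{\varrho'(0)-\varrho'(-1)\}.
\]
This is \eqref{gain}, since $\Phi(a)/\pi\asymp a$. The other sign is treated in the same way.

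To each cell of Lemma \ref{L4} attach the deterministic set $J$ of indices $i$ such that $\pm v_i\ge3a$ throughout the cell. For each $v$ in the cell, $J$ contains $\{i:\pm v_i\ge4a\}$. Put $y\equiv L\cE h/\Phi(a)\ge L$. By Chernoff's inequality, $|J\cap S|\ge\pi|J|/2-y$ with probability at least $1-\exp(-y)$. There are at most $\exp(y/2)$ cells. Hence w.o.p., for all levels, both signs and all $v\in\mathcal K$,
\begin{equation}\label{level}
\sum_iR_i(v_i)\ge\kappa\,\Phi(a)\,\#\{i:\pm v_i\ge4a\}-C\cE/L ,
\end{equation}
where we used $y\Phi(a)/\pi\le CL\cE h/\eta=C\cE/L$.

The entries with $|v_i|<4\eta$ contribute at most $16n\eta^2\le\cE/2$ to $\sum_i\Phi(v_i)$. By \eqref{spike}, every other entry satisfies $4a\le|v_i|<8a$ for some level $a$. So, for some level and sign, $\Phi(a)\#\{i:\pm v_i\ge4a\}\ge\kappa\cE/\log n$. The lemma follows from \eqref{level}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
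We first control the effect of smoothing. The ball $\{t\in\mathcal X:\|t\|_2\le3n\}$ has a Euclidean $\eta$-net with at most $\exp(Cr\log n)$ points. For a point $t$ of the net, the number of indices with $|t_i|\le2\delta$ and $|\ve_i-t_i|\le2\eta$ is at most $Cn\eta$, with probability at least $1-\exp(-n\eta)$. Since $n\eta\ge L^2r$, we have w.o.p., for every $t$ in the ball,
\[
\#\{i:|\ve_i-t_i|<\eta\}\le Cn\eta+\#\{i:|t_i|>\delta\}.
\]
For $v\in\mathcal K$ we have $\|v\|_1\le(n\cE)^{1/2}+\cE\le2n$. By Lemma \ref{L3}(i), both $t^*$ and $t^*+v$ lie in the ball and have at most $C\cE$ entries exceeding $\delta$ in absolute value. By \eqref{smooth}, replacing $\rho$ by $\rho_\eta$ changes the total loss at these points by at most $C\eta(n\eta+\cE)\le C\cE/L$.

Next, Lemma \ref{L3}(ii) gives, for $v\in\mathcal K$,
\[
\Big|\sum_i\psi_\eta(e_i)v_i\Big|=|\theta^\top v|\le CL^3h\{(n\cE)^{1/2}+\cE\}\le C\cE L^{-1/2}.
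\]
Together with Lemma \ref{L5}, this shows that w.o.p., for all $v\in\mathcal K$,
\[
\sum_i\rho(e_i-v_i)-\sum_i\rho(e_i)\ge\kappa\cE/\log n-C\cE L^{-1/2}>0 .
\]
The left-hand side is convex in $v$ and vanishes at $0$. Hence each of its minimizers over $\mathcal X$ satisfies $\sum_i\Phi(v_i)<\cE$. By \eqref{spike}, $\Phi(h^{1/2}\|\widetilde b-b^*\|_2)\le L^7nh^3$, so that
\[
n^{-1/2}\|\widetilde b-b^*\|_2\le L^7\max\big\{h,\ (nh)^{-1/2}(nh^3)^{1/\bar q}\big\}\le CL^7n^{-\nu}.
\]
By Lemma \ref{L3}(i) and (A3), w.o.p. $|u^\top\eU_n^{-1/2}b^*|\le L^2$ and $\|b^*\|_2\le L^2r^{1/2}$. Since $\widetilde\eb_n-\eb^0=(n\eU_n)^{-1/2}\widetilde b$, the bounds for $u$ and for the Euclidean norm follow by taking $\epsilon'<\epsilon/8$. A union bound over the coordinates gives the sup-norm bound.
\end{proof}

\subsection{Proofs of Subsection \ref{S32}}
We start with the bias produced by one nuisance coefficient. Let $\varsigma_i=1$ for $i\le k$ and $\varsigma_i=-1$ for $k<i\le2k$. Consider the convex function
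\[
\Lambda_k(s)\equiv\min_{b\in\R}\sum_{i=1}^{2k}\rho(\ve_i-s-\varsigma_ib).
\]

\begin{lemma}\label{L6}
Under (A1), for fixed $x$, the function $\Lambda_k$ is almost surely differentiable at $x/k$. As $k\to\infty$,
\[
\E[\Lambda_k'(x/k)^2]=O(k),\qquad-\E\Lambda_k'(x/k)\to\fb-2\mu_0x .
\]
\end{lemma}
\begin{proof}
In this proof $s=x/k$, and w.o.p. refers to $k$. Almost surely there is a minimizer $\widehat b$ at which the sum is differentiable in $(s,b)$. For $q=1$, take the midpoint of the two central order statistics of the variables $W_i\equiv\varsigma_i(\ve_i-s)$. Thus $-\Lambda_k'(s)=\sum_iy_i$, where $y_i\equiv\psi(\ve_i-s-\varsigma_i\widehat b)$, and $\sum_{i\le k}y_i=\sum_{i>k}y_i$. By monotonicity, this common value lies between $\sum_{i\le k}\psi(\ve_i-s)$ and $\sum_{i>k}\psi(\ve_i-s)$. The second moment bound follows. We also get $-\E\Lambda_k'(s)=2k\E y_1$, and therefore $\E y_1=O(k^{-1/2})$.

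Let $M$ be the point where the nondecreasing function
\[
S(b)\equiv-\sum_{i=2}^{2k}\varsigma_i\psi(\ve_i-s-\varsigma_ib)
\]
changes sign. It is independent of $\ve_1$. The central limit theorem for $S(uk^{-1/2})$ shows that $k^{1/2}M$ converges in law to $\mathcal N(0,V_0/(2\mu_0^2))$. Rosenthal's inequality for $S(\pm b)$ gives $\PP[|M|>b]\le C_j(kb^2)^{-j}$ for $0<b\le\delta$ and every $j$. The same tail bound holds for $\widehat b$. Let $\bar M$ be the projection of $M$ on $[-k^{-1/3},k^{-1/3}]$. Then $\bar M=M$ w.o.p. and $k\E\bar M^2\to V_0/(2\mu_0^2)$. By Taylor's formula,
\begin{equation}\label{taylor}
2k\,\E m(s+\bar M)=-2\mu_0x-2k\mu_0\E\bar M+\frac{m''(0)V_0}{2\mu_0^2}+o(1).
\end{equation}

\emph{Case $q=1$.} Here $M$ is the $k$th smallest of $W_2,\dots,W_{2k}$, and $y_1=\tau-\one_{W_1<M}$. So $\E y_1=\E m(s+\bar M)+o(1/k)$. Let $J(b)$ be the number of $W_2,\dots,W_{2k-1}$ below $b$. By symmetry, $J(-b)$ has the law of $2k-2-J(b)$. Hence, for $b>0$,
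\[
\PP[M>b]-\PP[M<-b]=\PP[J(b)=k-1]\,\big\{\PP[W_{2k}>b]-\PP[W_{2k}<-b]\big\}.
\]
Uniformly in $0<b\le k^{-1/3}$, the last factor tends to $2\tau-1$, the mean of $J(b)-(k-1)$ is $2k\mu_0b(1+o(1))$, and its variance is $2k\tau(1-\tau)(1+o(1))$. Integrating over this interval and using (R5), we obtain
\[
\E\bar M=\frac{2\tau-1}{4k\mu_0}+o(1/k).
\]
Since $V'(0)=(1-2\tau)\mu_0$, relations \eqref{taylor} and \eqref{bias} give the result.

\emph{Case $q>1$.} Put $\iota\equiv(\bar q-1)/10$, $\Delta\equiv k^{-1-\iota}$ and $\omega\equiv1/(2k\mu_0)$. For $|b|\le2k^{-1/3}$, the increment $S(b+\Delta)-S(b)$ has mean $\omega^{-1}\Delta(1+O(k^{-1/3}))\asymp k^{-\iota}$. It is a sum of independent nonnegative terms, bounded by $C\Delta^{\bar q-1}(1+|\psi(\ve_i)|)$. After truncation to $|\psi(\ve_i)|\le k^\iota$, which holds w.o.p., these terms are at most $Ck^{-9\iota}$. By Bernstein's inequality, the increment is w.o.p. within $k^{-3\iota}$ of its mean. Summing over a grid of mesh $\Delta$ and using monotonicity, we get w.o.p., for all $|b|,|b'|\le k^{-1/3}$,
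\[
S(b)-S(b')=\omega^{-1}(b-b')(1+O(k^{-2\iota}))+O(k^{-\iota}).
\]
Now $S(M)=0$, $S(\widehat b)=y_1$, and w.o.p. $|y_1|\le Ck^\iota$. Therefore, w.o.p.,
\begin{equation}\label{loo}
\widehat b=\bar M+\omega y_1+O(\Delta).
\end{equation}
Since $|\widehat b|\le\max_i|\ve_i-s|$, the exceptional event contributes $o(1/k)$ to all the expectations below. Exchanging the two halves of the sample shows that $\E\widehat b=0$. Thus \eqref{loo} gives $\E\bar M=o(1/k)$.

Let $\Psi$ be the inverse of the increasing function $y\mapsto\psi^{-1}(y)+\omega y$. By \eqref{loo}, w.o.p. $y_1$ lies between the two values $\Psi(\ve_1-s-\bar M\pm C\Delta)$. We claim that, uniformly in $|t|\le2k^{-1/3}$,
\begin{equation}\label{yosida}
\E\Psi(\ve-t)-m(t)=-\omega\int\psi\psi'f+o(\omega)=\omega V'(0)/2+o(\omega).
\end{equation}
We use the decomposition \eqref{split}. We have $\Psi(z)=\psi(z-\omega\Psi(z))$ and $|\Psi|\le|\psi|$. On $|z|\ge2\delta$, the ratio $(\Psi-\psi)/\omega$ thus tends to $-\psi\psi'$ locally uniformly and is bounded by a fixed polynomial. This settles the part $f_2$. If $F_1$ is a primitive of $f_1$, the part $f_1$ equals
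\[
\int\big\{F_1(t+\psi^{-1}(y))-F_1(t+\psi^{-1}(y)+\omega y)\big\}\,dy=-\omega\int yf_1(\psi^{-1}(y))\,dy+o(\omega),
\]
because the integrand vanishes outside a fixed compact set. The substitution $y=\psi(z)$ proves \eqref{yosida}. Consequently $2k\E y_1=2k\E m(s+\bar M)+V'(0)/(2\mu_0)+o(1)$, and we conclude by \eqref{taylor} and \eqref{bias}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
By equivariance we take $\eb^0=\bm0$. Replacing $(\ve,\tau)$ by $(-\ve,1-\tau)$ changes the signs of $\fb$ and of the estimator, so we may assume $\fb>0$.

\emph{The design.} Let $x_0\equiv\fb/(8\mu_0)$. By Lemma \ref{L6}, there is $k_0\ge1$ such that, for $k\ge k_0$,
\begin{equation}\label{k0}
-\E\Lambda_k'(x_0/k)\ge\fb/2,\qquad-m(x_0/(2k))\ge\fb/(32k).
\end{equation}
Let $k\equiv\lceil k_0n^{1-c}\rceil$, and let $N\asymp n^c$ be the largest power of two with $6kN\le n$. Put $N'\equiv N$ if $q<2$ and $N'\equiv1$ if $q\ge2$, and let $k'\equiv kN/N'$. For a constant $\kappa_1\in(0,\min(1,x_0/2))$ to be chosen, define $T>0$ and $\alpha$ by
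\[
\Phi(T)=\kappa_1^2N'/k^2,\qquad\alpha\equiv\kappa_1/(kT).
\]
Since $T^2\ge\Phi(T)$, we have $\alpha\le1/\sqrt{N'}$. Since $c>1/2$, we have $T/\sqrt{N'}\asymp n^{-\nu}$ and $\nu<1/2$.

Let $\mathsf H_N$ be a Hadamard matrix of order $N$ whose first row and first column consist of ones. The coefficients are $\eb=(\beta_1,\beta_2,\beta_3,\eb',\eb'')\in\R^3\times\R^{N'}\times\R^N$. Write $\Sigma\equiv\sum_l\beta_l'=(\mathsf H_{N'}\eb')_1$. The design is defined by the values $\X_i^\top\eb$ on four parts of the sample, where $j$ denotes the block:
\[
\begin{array}{lll}
\text{I.}&N\text{ blocks of }2k\text{ rows:}&\beta_3+\alpha\Sigma+\varsigma_i(\mathsf H_N\eb'')_j;\\
\text{II.}&N'\text{ blocks of }k'\text{ rows:}&\beta_3+(\mathsf H_{N'}\eb')_j;\\
\text{III.}&\text{two blocks of }kN\text{ rows, one for each sign:}&\beta_3+\beta_2+\Sigma/\sqrt{N'}\pm\beta_1;\\
\text{IV.}&\text{the other }n-5kN\text{ rows:}&\beta_3 .
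\end{array}
\]
All entries belong to $[-1,1]$, and $\beta_3$ is the intercept. With $\bm e_1$ the first basis vector,
\begin{align*}
n\,\eb^\top\eU_n\eb={}&(n-5kN)\beta_3^2+kN\|\eb'+\beta_3\bm e_1\|_2^2\\
&+2kN\big\{(\beta_3+\beta_2+\Sigma/\sqrt{N'})^2+\beta_1^2+\|\eb''\|_2^2+(\beta_3+\alpha\Sigma)^2\big\}.
\end{align*}
Here $n/12<kN\le n/6$ and $\alpha|\Sigma|\le|\Sigma|/\sqrt{N'}\le\|\eb'\|_2$. The terms control successively $\beta_3$, $\eb'$, $\beta_2$, $\beta_1$ and $\eb''$. Hence $\eb^\top\eU_n\eb\asymp\|\eb\|_2^2$, which is (A3).

\emph{Reduction to two parameters.} Let $a$ be the fitted value on part IV and $t$ the fitted value on the first block of part II. The vector $\mathsf H_N\eb''$ and the fitted values on the other blocks of parts II and III are free parameters. By (R6), the two fitted values on part III are $O_\PP(n^{-1/2})$. As $\Sigma=t-a$, this gives
\begin{equation}\label{b12}
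\widetilde\beta_{n;1}=O_\PP(n^{-1/2}),\qquad
-\widetilde\beta_{n;2}=\frac t{\sqrt{N'}}+\Big(1-\frac1{\sqrt{N'}}\Big)a+O_\PP(n^{-1/2}).
\end{equation}
With $s\equiv(1-\alpha)a+\alpha t$, the pair $(a,t)$ minimizes $\Lambda_{\rm I}(s)+\Lambda_{\rm II}(t)+\Lambda_{\rm IV}(a)$. Here $\Lambda_{\rm I}$ is a sum of $N$ independent copies of $\Lambda_k$. The functions $\Lambda_{\rm II}$ and $\Lambda_{\rm IV}$ are the sums of $\rho(\ve_i-\cdot)$ over the first block of part II and over part IV. By optimality, there is $y$ such that
\begin{equation}\label{force}
-y\in\partial\Lambda_{\rm I}(s),\qquad\alpha y\in\partial\Lambda_{\rm II}(t),\qquad(1-\alpha)y\in\partial\Lambda_{\rm IV}(a).
\end{equation}

\emph{Three estimates.} With probability tending to one,
\begin{equation}\label{three}
-\Lambda_{\rm I}'\Big(\frac{x_0}k\Big)\ge\frac{\fb N}{64},\qquad
\Lambda_{\rm IV}'\Big(\frac{x_0}{2k}\Big)\ge\frac{\fb N}{64},\qquad
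0<\Lambda_{\rm II}'(T)\le C\kappa_1\alpha N,
\end{equation}
where $C$ does not depend on $\kappa_1$. The first two follow from \eqref{k0} and Chebyshev's inequality, since the variances are $O(n)=o(N^2)$.

For the third, note that $T\le1$ if $q\ge2$. In all cases $-m(T)\asymp\Phi(T)/T$, so the mean of $\Lambda'_{\rm II}(T)$ is of order $k'\Phi(T)/T=\kappa_1\alpha N$. Its variance is $O(k')$: when $T>1$ we have $q<2$, and $\psi$ is either bounded or H\"older of order $q-1$. The ratio of the squared mean to the variance is thus at least $\kappa k'\min(T^2,T^{2\bar q-2})$. Now $k'T^2\ge\kappa_1^2N/k\to\infty$. Also $k'\to\infty$, unless $c=1$ and $q<2$, in which case $T\to\infty$. So the ratio tends to infinity, except possibly when $c=q=1$. In that case $k'$ is fixed and $\Lambda_{\rm II}'(T)=(1-\tau)k'$ with probability tending to one. This proves \eqref{three}. We choose $\kappa_1$ so that $C\kappa_1<\fb/64$.

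\emph{Conclusion.} Assume \eqref{three} and suppose $t\le T$. If $s<x_0/k$, then $y\ge\fb N/64$ by \eqref{force}. If $s\ge x_0/k$, then $(1-\alpha)a\ge(x_0-\kappa_1)/k$, so $a>x_0/(2k)$ and again $y\ge\fb N/64$. In both cases $\Lambda_{\rm II}'(T)\ge\alpha y\ge\alpha\fb N/64$, which contradicts \eqref{three}.

Hence $t>T$. It follows that $\alpha y\ge\Lambda_{\rm II}'(T)>0$. By \eqref{force}, $a$ is then at least the smallest minimizer of $\Lambda_{\rm IV}$, which is $O_\PP(n^{-1/2})$. Relation \eqref{b12} gives $-\widetilde\beta_{n;2}\ge T/\sqrt{N'}-O_\PP(n^{-1/2})$, and the theorem follows.
\end{proof}

\subsection{Proofs of Section \ref{S4}}
\begin{proof}[\textbf{Proof of Theorem \ref{T3}}]
Condition \eqref{window} forces $\nu>0$, hence $c<1$. By Theorem \ref{T1} and (A5), there is $\epsilon>0$ such that, w.o.p.,
\begin{equation}\label{weights}
\max_{j\in\cA}\widehat\omega_{n;j}\le C,\qquad\min_{j\notin\cA}n\lambda_n\widehat\omega_{n;j}\ge n^{1/2+2\epsilon}.
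\end{equation}
Let $\check\eb$ be any minimizer of $\mathcal Q_n$ among the vectors vanishing outside $\cA$. Write such a vector as $\eb_\cA=\eb_\cA^0+(n\eU_{n,\cA})^{-1/2}u$. Since $n^{1/2}\lambda_n\to0$, a computation of the mean and variance gives, for fixed $u$,
\[
n\{\mathcal Q_n(\eb)-\mathcal Q_n(\eb^0)\}=-Z_n^\top u+\mu_0\|u\|_2^2/2+o_\PP(1).
\]
Here $Z_n\equiv(n\eU_{n,\cA})^{-1/2}\sum_i\X_{i,\cA}\psi(\ve_i)$ converges in law to $\mathcal N(\bm0,V_0I)$. By (R6), $\check\eb_\cA$ has the required limit law. In particular, its groups are non-zero with probability tending to one.

Let $y_i\in\partial\rho(Y_i-\X_i^\top\check\eb)$ satisfy the optimality equations of this restricted problem, and put $\Delta\equiv n^{-1/2}\log n$. With probability tending to one, $\max_i|\X_i^\top(\check\eb-\eb^0)|<\Delta$, and then
\[
\sum_i|y_i-\psi(\ve_i)|\le\sum_i\{\psi(\ve_i+\Delta)-\psi(\ve_i-\Delta)\}=O_\PP(n\Delta).
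\]
By (A2), Rosenthal's inequality and a union bound, it follows that $\max_j\|\sum_i\mathbf X_{ij}y_i\|_2\le n^{1/2+\epsilon}$ with probability tending to one. For every $\eb$, convexity gives
\[
n\{\mathcal Q_n(\eb)-\mathcal Q_n(\check\eb)\}\ge\sum_{j\notin\cA}\Big(n\lambda_n\widehat\omega_{n;j}-\Big\|\sum_i\mathbf X_{ij}y_i\Big\|_2\Big)\|\eb_j\|_2 .
\]
By \eqref{weights}, every global minimizer then vanishes outside $\cA$, and is therefore a restricted minimizer.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T4}}]
For $c>1/2$, take the design of Theorem \ref{T2} and $\eb^0=(\kappa_0/2,0,\dots,0)$. For $c\le1/2$, take $r=2$, $\eb^0=(1,0)$, and $\X_i^\top\eb=\beta_2\pm\beta_1$ on two blocks of $\lfloor n/2\rfloor$ rows, any remaining row being null. In both cases, the first two columns are supported on two blocks of equal size, with $n_1\asymp n$ rows in all, where they equal $\pm1$ and $1$. For $j=1,2$, put
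\[
Z_j\equiv n_1^{-1/2}\sum_iX_{ij}\psi(\ve_i),\qquad P_j\equiv n\,n_1^{-1/2}\lambda_n\widehat\omega_{n;j},\qquad U\equiv n_1^{1/2}(\widehat\beta_{n;1}-\beta_1^0).
\]
Suppose that the oracle properties hold, for a possibly random choice of $(\lambda_n,\gamma)$. Then $Z_1$, $Z_2$ and $\mu_0U$ each converge in law to $\mathcal N(0,V_0)$.

On each of the two blocks, $n_1^{-1/2}\sum_i\{\psi(\ve_i-un_1^{-1/2})-\psi(\ve_i)\}$ tends in probability to $-\mu_0u/2$. By monotonicity, this holds uniformly for bounded $u$ and for any choice of subgradients. The optimality conditions for the first two coefficients, on the event $\{\widehat\cA_n=\{1\},\ \widehat\beta_{n;1}>0\}$, therefore give
\begin{equation}\label{kkt}
\mu_0U+P_1=Z_1+o_\PP(1),\qquad|Z_2|\le P_2+o_\PP(1).
\end{equation}
The variables $\mu_0U+P_1$ and $\mu_0U$ have the same limit law. So the nonnegative variable $\arctan(\mu_0U+P_1)-\arctan(\mu_0U)$ has a mean tending to zero. Since $U=O_\PP(1)$, we obtain $P_1=o_\PP(1)$.

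(i) The weight $\widehat\omega_{n;1}$ tends in probability to a positive constant, so $P_1=o_\PP(1)$ forces $\ell>1/2$. Suppose that $\ell\ge1/2+\gamma\nu$. If $c>1/2$, Theorem \ref{T2} gives $P_2\le C$ with probability tending to one. If $c\le1/2$, (R6) gives $n_1^{1/2}\widetilde\beta_{n;2}=Z_2/\mu_0+o_\PP(1)$, so $P_2\le C|Z_2+o_\PP(1)|^{-\gamma}$. Both bounds contradict \eqref{kkt}, because the limit law of $Z_2$ has unbounded support.

(ii) Here $\nu\le0$. By Theorem \ref{T2}, $|\widetilde\beta_{n;2}|\ge\kappa_0>|\widetilde\beta_{n;1}|$ with probability tending to one. On this event $P_2\le P_1$, whatever $\lambda_n$ and $\gamma$. Then \eqref{kkt} gives $Z_2=o_\PP(1)$, a contradiction.
\end{proof}

\end{document}
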